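# The Chi-Square Law of the Largest Eigenvalue Without Normality: Complex Data of Any Sample Size $n\ge3$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For high-dimension, low-sample-size (HDLSS) data with one dominant eigenvalue, the noise-reduction (NR) estimator has a chi-square limit when the first principal component scores are normal. In this paper, we ask whether normality is necessary, and we answer the question for complex-valued scores. For every $n\ge3$, we construct a non-normal density on $\mathbb C$ under which the centered sum of squares of $n$ independent observations has exactly its normal-theory law. The density depends on $n$ and can be made invariant under any prescribed finite group of rotations. No such example exists for $n=2$. It follows that, for every $n\ge3$, a non-normal population can have an exactly complex Wishart sample covariance matrix. The case of a single real score is not settled here.

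**Keywords:** Characterization of normality, Complex Wishart distribution, HDLSS, Noise-reduction methodology.

## 1. Introduction

When the dimension $p$ grows and the sample size $n$ stays fixed, an eigenvalue estimator remains random, and inference rests on its limit law. Hall et al. (2005) described the geometry of such data, and Yata and Aoshima (2012) used that geometry to define the NR estimator $\tilde\lambda_1$. Ishii et al. (2014) showed, under two conditions on the noise, that $(n-1)\tilde\lambda_1/\lambda_1$ is asymptotically the centered sum of squares of the first scores. For normal scores they obtained a chi-square limit.

Whether that last assumption can be weakened is a question of Kagan et al. (1973, p. 466): does a chi-square sample variance force normality? For real observations, Ruben (1974) proved that it does if $n=2$ or the law is symmetric. Ruben (1975) and Bondesson (1977) proved it when the chi-square law holds for two sample sizes, and Golikova and Kruglov (2015) proved it for infinitely divisible laws. Ejsmont and Lehner (2017) recorded the general problem as open and found counterexamples in free probability. We solve the version for complex observations, at every sample size.

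Let $x_j=\mu+\sum_{s=1}^p\lambda_s^{1/2}z_{sj}h_s$, $j=1,\dots,n$, be i.i.d. vectors in $\mathbb C^p$. Here $\lambda_1\ge\dots\ge\lambda_p\ge0$, with $\lambda_1>0$, are the eigenvalues of the covariance matrix $\Sigma$, and the $h_s$ are orthonormal eigenvectors. The score vector $(z_{sj})_s$ has mean zero and identity covariance matrix. A bar denotes a sample mean and a star denotes the conjugate transpose. Let
$$S=(n-1)^{-1}\sum_j(x_j-\bar x)(x_j-\bar x)^*.$$
We write $CN(0,1)$ for the law with density $\varphi(z)=\pi^{-1}e^{-|z|^2}$.

In Section 2, we determine when the chi-square law forces normality. In Section 3, we apply the result to the largest eigenvalue. All proofs are in the Appendix.

## 2. Chi-Square Law of the Sum of Squares

For i.i.d. complex random variables $z_1,\dots,z_n$, let $Q=\sum_j|z_j-\bar z|^2$. Under $CN(0,1)$,
$$2Q\sim\chi^2_{2(n-1)}.\tag{2.1}$$

### 2.1 When Normality Is Forced

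The following are the complex counterparts of Ruben's (1974) results.

**Proposition 2.1.** *Assume (2.1).*

*(i) If $n=2$, then $z_1-E(z_1)$ is $CN(0,1)$.*

*(ii) If $n\ge2$ and the law of $z_1$ is invariant under all rotations about $0$, then $z_1$ is $CN(0,1)$.*

### 2.2 When $n\ge3$

Our main result shows that (i) fails at every larger sample size, and that no finite group of rotations suffices in (ii).

**Theorem 2.1.** *Let $n\ge3$ and $q\ge3$ be integers, and let $0<\varepsilon<1$. There is a non-normal probability density $f$ on $\mathbb C$ such that*
$$\sup_z|f(z)/\varphi(z)-1|\le\varepsilon,\qquad f(e^{2\pi i/q}z)=f(z),$$
*and (2.1) holds exactly for a sample of size $n$ from $f$. Under $f$, $E(z_1)=E(z_1^2)=0$ and $E|z_1|^2=1$.*

**Corollary 2.1.** *For every $d\ge2$ and $n\ge3$, there is a non-normal, centrally symmetric density on $\mathbb R^d$, with identity covariance matrix, whose samples satisfy $\sum_{j=1}^n\|y_j-\bar y\|^2\sim\chi^2_{d(n-1)}$.*

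Thus Ruben's theorem for symmetric laws fails already in the plane.

We obtain $f$ by adding to $\varphi$ infinitely many small Gaussian waves with complex variances. Their angular frequencies are chosen so that most interactions vanish exactly. The remaining errors are cancelled by further waves. The main difficulty is to keep all the variances in one bounded sector, which is what makes $f$ positive.

## 3. Largest Eigenvalue and Its Distribution

Let $\hat\lambda_1$ be the largest eigenvalue of $S$. For $n\ge3$, the NR estimator is
$$\tilde\lambda_1=\hat\lambda_1-\frac{\operatorname{tr}(S)-\hat\lambda_1}{n-2}.$$
The complex forms of the conditions of Ishii et al. (2014) are, as $p\to\infty$:

**(A-i)** $\ \sum_{s\ge2}\lambda_s^2/\lambda_1^2\to0$;

**(A-ii)** $\ \operatorname{Var}\big(\sum_{s\ge2}\lambda_s|z_{s1}|^2\big)/\lambda_1^2\to0$.

**Theorem 3.1.** *Fix $n\ge3$, and let the first scores have the non-normal density of Theorem 2.1. Under (A-i) and (A-ii), as $p\to\infty$,*
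$$2(n-1)\tilde\lambda_1/\lambda_1\Rightarrow\chi^2_{2(n-1)}.$$

With normal noise, the agreement is exact in every dimension.

**Corollary 3.1.** *Let $n\ge3$ and let the first scores have that density. Let the other scores be i.i.d. $CN(0,1)$ and independent of them. Then, for all $p$, $\mu$ and $\Sigma\ne O$, the matrix $(n-1)S$ is complex Wishart with $n-1$ degrees of freedom and scale $\Sigma$, although the population is not normal.*

**Remark 3.1.** Hence, for complex data at a fixed $n\ge3$, no statement about the law of $S$ can characterize normality. The construction uses rotations of the plane, so it does not cover a single real score.

## Appendix

**Proof of Proposition 2.1.** (i) Regard $V=z_1-z_2$ as a vector in $\mathbb R^2$, so that $\|V\|^2\sim\chi^2_2$. Its characteristic function is nonnegative and has mean $e^{-r^2/2}$ on the circle of radius $r$. Its $j$th angular Fourier coefficient $\Psi_j(r)$ therefore satisfies $|\Psi_j(r)|\le e^{-r^2/2}$ for real $r$. It is also entire, with
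$$|\Psi_j(r)|\le Ee^{|\operatorname{Im}r|\,\|V\|}\le C(1+|r|)e^{(\operatorname{Im}r)^2/2}.$$
By the entire-function form of Hardy's (1933) theorem, these two bounds make $e^{r^2/2}\Psi_j(r)$ a polynomial. It is bounded on $\mathbb R$, hence constant, and $\Psi_j(0)=0$ for $j\ne0$. So $V$ is standard normal, and Cramér's decomposition theorem gives the claim.

(ii) All moments are finite, since $Q\ge|z_1-z_2|^2/2$. By invariance, $E(Q^j)$ equals $n(1-1/n)^jE|z_1|^{2j}$ plus a polynomial in the lower even absolute moments. By induction, all moments are those of $CN(0,1)$. □

We prepare five lemmas for Theorem 2.1. Put $m=n-1$. Positive constants $c,C$ may depend on $n$, $q$ and the parameters fixed below, but not on levels, stages or the final parameter $W$.

### Gaussian blocks

For a *frequency* $\ell\in\mathbb Z$, a *center* $s\in\mathbb C$ and real $\sigma>\operatorname{Re}s$, let
$$u_{\ell,s}(\sigma,z)=\pi^{-1}\gamma^{|\ell|+1}z^{[\ell]}e^{-\gamma|z|^2},\qquad\gamma=(\sigma-s)^{-1},$$
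where $z^{[\ell]}=z^\ell$ for $\ell\ge0$ and $(z^*)^{|\ell|}$ otherwise. Each block is, up to sign, a derivative of $u_{0,s}$. Hence convolution with $u_{0,0}(t,\cdot)$ replaces $\sigma$ by $\sigma+t$.

For $n$ blocks, put $J(\sigma)=\pi^m\sigma^{m-1}\int\prod_iu_{\ell_i,s_i}\,dz$. It vanishes unless $\sum\ell_i=0$. In that case, with $N=\frac12\sum|\ell_i|$ and $P(\sigma)=\prod(\sigma-s_i)$,
$$J=N!\,\sigma^{m-1}\frac{\prod\gamma_i^{|\ell_i|+1}}{(\sum\gamma_i)^{N+1}}
=N!\,\sigma^{m-1}\frac{\prod(\sigma-s_i)^{N-|\ell_i|}}{P'(\sigma)^{N+1}}.\tag{A.1}$$
We use this formula for complex $\sigma$ too. For one block $u_{-m\ell,s}$ and $m$ blocks $u_{\ell,v}$, with $\ell\ge0$ and $N=m\ell$, it gives
$$nJ=\frac{N!}{n^N}\Big(\frac{\sigma}{\sigma-v}\Big)^{m-1}\Big(\sigma-\frac{v+ms}{n}\Big)^{-N-1}.\tag{A.2}$$
For $\ell=v=0$, this is $(\sigma-ms/n)^{-1}$.

### Regions for the centers

Let $D=\frac mn\log\frac nm+\frac1n\log(nm)-\log2$, and choose $\omega$ as follows.

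| $n$ | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|
| $D$ | $<0.175$ | $<0.144$ | $<0.085$ | $<0.026$ | $<0$ |
| $\omega$ | 0.165 | 0.09 | 0.09 | 0.07 | 0 |

In every case, $D<\omega\log(nm/2)$ and $D<H:=-\omega\log\omega-(1-\omega)\log(1-\omega)$. Fix $\theta\in(0.99,1)$ so that both inequalities hold for $D-6\log\theta$. For a function $F$, put
$$F^\circ(k)=\frac mnF\Big(\frac{\theta^4mk}{n}\Big)+\frac1nF\Big(\frac{\theta^4k}{nm}\Big).$$
Let $\phi(k)=(1-k^{-\alpha})_+$ and $\phi_E(k)=\min\{\phi^\circ(\theta k),\phi(k/(2\theta))\}$.

**Lemma A.1.** *For small $\alpha>0$ and all $a\ge b\ge0$,*
$$(1-\omega)\phi(a)+\omega\phi(b)\le\phi_E(2\theta(a+b)).\tag{A.3}$$

**Proof.** Only the first entry of the minimum needs proof. Put $c_1=\log(2\theta^6m/n)$ and $c_2=\log\{nm/(2\theta^6)\}$. Both are positive, and $(c_2-mc_1)/n=D-6\log\theta$.

Suppose $b\le1$. It suffices to show that
$$\tfrac mn\phi(e^{t+c_1})+\tfrac1n\phi(e^{t-c_2})-(1-\omega)\phi(e^t)\ge0\qquad(t\ge0).$$
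On $[0,c_2]$, the left side divided by $\alpha$ tends uniformly to $\frac mn(t+c_1)-(1-\omega)t$, which is positive at both endpoints. On $[c_2,\infty)$, the left side is monotone with limit $\omega\ge0$.

Suppose $b>1$. The weighted arithmetic–geometric mean inequality gives
$$(1-\omega)a^{-\alpha}+\omega b^{-\alpha}\ge(a+b)^{-\alpha}e^{\alpha H}.$$
So it suffices that $\frac mne^{-\alpha c_1}+\frac1ne^{\alpha c_2}\le e^{\alpha H}$. This follows by comparing derivatives at $\alpha=0$. □

Fix such an $\alpha\le1/(6n)$. Fix an integer $k_-\ge\max\{8/(1-\theta),n^3\}$, and put $k_0=\lceil nmk_-/\theta^4\rceil$. For $T\ge4(k_0+3)$ and $M>0$, consider
$$F(k)=4^{\min(k,T)}+M\phi(4k/T),\qquad F_E(k)=4^{\min(k/(2\theta),T)}+M\phi_E(4k/T).$$
This pair also satisfies (A.3). If $M$ is large given $T$, then
$$F_E(k)\le F^\circ(k)\qquad(k\ge k_0).\tag{A.4}$$
Indeed, the first summands satisfy (A.4) outside $[T,2nmT]$. The second summands satisfy it everywhere, and strictly on that interval.

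Take two such pairs, $(Y,Y_E)$ with parameters $T_Y,M_Y$ and $(X,X_E)$ with parameters $T_X,M_X$. Put $Y_\infty=\sup Y$ and
$$B=(1-\eta\phi)/Y_\infty,\qquad B_E=(1-\eta\phi_E)/Y_\infty.$$
We set $T_Y=4(k_0+3)$, choose $M_Y$, $T_X$, $M_X$ large in that order, and then choose $\eta>0$ small.

Write every center as $s=\eta x+iy$, and define the convex sets
$$K(k)=\{|y|\le Y(k),\ B(k)|y|\le x\le X(k)\}.$$
Define $K_E(k)$ in the same way from $X_E,Y_E,B_E$. These sets increase with $k$ and lie in one bounded sector $\operatorname{Re}s\ge c|s|$. The definitions and (A.3) give the following facts.

* **(K1)** $K_E(k)\subset K(k/(2\theta))$ and $K(a)\subset K_E(4\theta a)$.
* **(K2)** For $k\ge k_-$, the disc of radius $ck^{-2}|s|$ about $s\in K_E(k)$ lies in $K_E(k+1)$. The disc of radius $ck^{-\alpha}|s|$ about $s\in K(\theta k)$ lies in $K(k)$.
* **(K3)** $\frac nmK_E(k)\subset K_E(k+1)$ for $k_-\le k<k_0$.

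Fix $r=\eta/10$. Inside $|s|\le4r$, only the constraint $B_E|y|\le x$ is active. Choose $r_1>0$ so that points of the sector with $|s|\ge r$ have $\operatorname{Re}s>r_1$.

### Channels

A *stage* is a number $\kappa=k_0\theta^{-j}$, $j\ge1$. Put $a_\kappa=\theta^3m\kappa/n$ and $b_\kappa=\theta^3\kappa/(nm)$. Let $h=1/4$ for $n=3$ and $h=1/m$ otherwise.

**Lemma A.2.** *If $\zeta\in K_E(\kappa)$ and $\operatorname{Re}\zeta\ge r_1$, then $n\zeta=v+ms$ for some $v\in K(\theta b_\kappa)$ and $s\in K(\theta a_\kappa)$ with $|v|,|s|\ge c$. If $n\le6$ and $\kappa\ge T_X/4$, each of $v,s$ can also be taken to satisfy*
$$x\le n\quad\text{or}\quad|y|\ge hY(\theta b_\kappa).\tag{A.5}$$

**Proof.** Write $\zeta=\eta x+iy$, with $y\ge0$ by symmetry. Take
$$y_v=yY(\theta b_\kappa)/Y^\circ(\kappa),\qquad y_s=yY(\theta a_\kappa)/Y^\circ(\kappa).$$
These heights are allowed by (A.4). As $x_v,x_s$ range over their allowed intervals, $(x_v+mx_s)/n$ fills an interval. Its upper end is $X^\circ(\kappa)\ge x$. Since $y_v\le y$ and $B$ decreases, its lower end is at most $yB^\circ(\kappa)\le yB_E(\kappa)\le x$. Choose $x_v,x_s$ at the same relative position in their intervals. Either $y$ or that position is bounded below, so $|v|,|s|\ge c$.

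This choice satisfies (A.5) if $x\le1$ or $y\ge hY_\infty$. In the remaining case, take instead $y_v=-Y(\theta b_\kappa)$ and $y_s=(ny-y_v)/m$. Then $hY(\theta b_\kappa)\le y_s\le\frac78Y_\infty$, which is allowed for large $T_X$. The lower ends of both intervals are at most $1<x$, so $x_v,x_s$ can be chosen as before. □

Apply the lemma to a net of mesh $c\kappa^{-\alpha}$. By (K2), we obtain $O(\kappa^{2\alpha})$ *channels* at stage $\kappa$. A channel consists of a point $v$ and a disc $\mathcal D\subset K(a_\kappa)$ about $s$. The disc has radius $c\kappa^{-\alpha}$, with $c$ small enough that its diameter is at most $\eta\min(1,|s'|)$ for all $s'\in\mathcal D$. Every $\zeta$ of the lemma equals $(v+ms')/n$ for some channel, with $s'$ in the concentric disc of half the radius.

Number all channels in order of stage. Greedily assign them positive multiples $\ell_j$ of $q$ with no nontrivial relation $\sum e_j\ell_j=0$ in which at most $n$ of the integers $e_j$ are nonzero and $|e_j|\le nm$. Step $j$ excludes $O(j^{n-1})$ values, so $\ell_j\le C\kappa^{1/3}$ at stage $\kappa$.

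Besides $u_{0,0}$, we use the following *pieces* and their conjugates.

* The *carrier* of channel $j$ is a multiple of $u_{\ell_j,v_j}$. Its *level* is $b_\kappa$, and its norm is the modulus of the coefficient.
* The *corrector* of channel $j$ is $\int u_{-m\ell_j,s}\,d\nu(s)$, with $\nu$ a complex measure on $\mathcal D_j$. Its level is $a_\kappa$, and its norm is the total variation of $\nu$.
* A *radial piece* of integer level $k\ge k_-$ is $\int u_{0,s}\,d\nu(s)$, with $\nu$ on $K_E(k+2)\cap\{|y|\le Y_E(k_0+2)\}$. Its norm is the total variation of $\nu$ plus the supremum, outside $K_E(k+2)$, of the modulus of $\hat\nu(\sigma)=\int(\sigma-s)^{-1}d\nu(s)$.

Extend $J$ multilinearly. By the choice of frequencies, a nonzero term other than $J(u_{0,0},\dots,u_{0,0})$ is of one of two kinds.

* A *principal term* has one radial piece and $m$ copies of $u_{0,0}$, or one corrector and $m$ carriers of its channel, or is the conjugate of such a term. It is given by (A.2).
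* A *paired term* has at least two pieces, and its non-radial pieces split into conjugate pairs.

For a paired term, let $k_R$ be the level of one radial piece of highest level, or $0$ if there is none. Let $k'\ge k_-$ be the sum of the levels of all other pieces. The *level of the term* is
$$k=\lceil k_R+\theta k'\rceil+3.$$

### Paired terms

The next lemma refines the Gauss–Lucas theorem. Choose a center $s_i$ from each of the $n$ factors. Put $w_i=|\gamma_i|^2/\sum_j|\gamma_j|^2$ and $\tilde s=\sum w_is_i$. Then
$$\Big(\sum\gamma_i\Big)^*=(\sigma-\tilde s)\sum|\gamma_i|^2.\tag{A.6}$$

**Lemma A.3.** *The parameters and a number $\delta_0>0$ can be chosen so that, in every paired term of level $k$, $|\sum\gamma_i|\le\delta_0\max|\gamma_i|$ implies $\tilde s\in K_E(k-1)$.*

**Proof.** Radial centers lie in $K_E(k-1)$, so assume that there is a pair. Let $s_1,s_2$ belong to a pair of highest level $a$. Let $b$ be the largest of $(k_R+2)/(2\theta)$ and the levels of the other pairs. Then $s_3,\dots,s_n\in K(b)$ and $2\theta(a+b)\le k-1$.

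If $b\ge a$ or $n\ge7$, all centers lie in $K_E(k-1)$ by (K1) or (A.3), and convexity suffices. So let $b<a$ and $n\le6$. Then $K(b)\subset K_E(k-1)$. The Cauchy–Schwarz inequality gives
$$w_i\le m/n+O(\delta_0)<1-\omega.\tag{A.7}$$
We check the three constraints on $\tilde s$, evaluating $X_E,Y_E,B_E,\phi_E$ at $k-1$. By symmetry, it is enough to treat $y$ in place of $|y|$.

*Height.* Since $|y_1+y_2|\le\eta$, at most one center has $y_i>Y(b)$. So $\sum w_iy_i\le(1-\omega)Y(a)+\omega Y(b)\le Y_E$.

*Slope.* We need $\sum w_i(x_i-B_Ey_i)\ge0$. Only the first two summands can be negative; suppose the first is. Then $y_1>0$, $|s_1|\le2y_1$ and $y_2\le-y_1/2$. The first two summands total at least $(w_2/4-\eta w_1)y_1/Y_\infty$, so we may assume $w_2<4\eta w_1$.

Then $|\sigma-s_1|=O(\eta^{1/2})y_1$. Centers farther than $\eta^{1/4}y_1$ from $s_1$ therefore have total weight $O(\eta^{1/2})$. By (A.7), the remaining centers other than $s_1$ satisfy $\sum w_iy_i\ge\omega y_1$. Thus the whole sum is at least
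$$\frac{\eta y_1}{Y_\infty}\big[\omega\{\phi_E-\phi(b)\}-(1-\omega)\{\phi(a)-\phi_E\}\big],$$
which is nonnegative by (A.3).

*Width.* If $a\le T_X/4$, then $X(a)=4^a\le X_E$. Otherwise (A.5) applies. Its first alternative gives $x_1,x_2\le n+1\le X_E$. Under its second, it suffices by (A.3) to prove $w:=\sum_{i\ge3}w_i\ge\omega$.

We argue by compactness as $M_Y,T_X\to\infty$, $\eta\sup X\to0$ and $\delta_0\to0$. Divide all centers and $\sigma$ by $Y_\infty$, and pass to a limit. The centers become points $it_j$ with $|t_j|\le1$. Radial centers go to $0$, each pair becomes symmetric, and we may take $t_1=-t_2\ge h$. By (A.6), $\sigma$ tends to a point $it$, say with $t\ge0$.

If $t$ equals some $t_j$, one of $w_1,w_2$ tends to zero, and (A.7) gives $w\ge1/n$ in the limit. Otherwise
$$\sum_j(t-t_j)^{-1}=0.$$
If some $t_j$, $j\ge3$, is at least as close to $t$ as $t_2$ is, then $w\ge w_2$, so $w\ge1/(2n)$.

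In the remaining case no $t_j$ is $0$. So $n$ is $4$ or $6$, and the other pairs are $\pm t_j$ with $t_j>2t+t_1$. For $t>0$ the displayed equation would give
$$0<\frac1{t^2-t_1^2}=\sum_{\text{other pairs}}\frac1{t_j^2-t^2}<\frac2{3t^2},$$
which is impossible. Hence $t=0$ and $w\ge(n-2)/(n-2+2m^2)$, which is $1/10$ for $n=4$ and $2/27$ for $n=6$. Each of these lower bounds strictly exceeds $\omega$. □

Let $\mathcal A_k$ be the space of bounded analytic functions outside $K_E(k)$ that vanish at infinity, with the supremum norm.

**Lemma A.4.** *A paired term of level $k$ belongs to $\mathcal A_k$. Its norm is at most $e^{C\sqrt{k'}}$ times the product of the norms of its pieces.*

**Proof.** We have $N\le Ck'^{1/3}$. The term is analytic for large $\sigma$ and vanishes at infinity. By the maximum principle, it suffices to consider bounded $\sigma\notin K_E(k)$.

*Case 1: there is a pair and $4k'>k-1$.* Put $\delta=ck^{-2}$. In the sector, $\min|s_i|\le C|\tilde s|$. Hence Lemma A.3, (A.6) and (K2) give $|\sum\gamma_i|\ge\delta\max|\gamma_i|$.

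All zeros of $P'$ lie in $K_E(k-1)$. For zeros that are not centers, this is Lemma A.3. A repeated center is either one of $s_3,\dots,s_n$, or is $s_1=s_2$, which follows by perturbing the pair.

For $|\sigma|\ge c$ we therefore have $|P'(\sigma)|\ge(c\delta)^m$, and we use the second formula in (A.1). For $|\sigma|<c$ we use the first. There the non-radial $\gamma_i$ are bounded above and below, and the other $\gamma_i$, at most $m-1$ in number, are $O(1/(\delta|\sigma|))$. In both ranges,
$$|J|\le N!\,(C/\delta)^{C(N+1)}\le e^{C\sqrt{k'}}.$$
Now integrate over the centers.

*Case 2: there is no pair, or $4k'\le k-1$.* Then $k_R>0$. Let the first factor be the radial piece of level $k_R$, with measure $\nu$. The other centers lie in $K_E(j)$, where $j=\min(4k',k-1)$. Put $\delta=cj^{-2}$ and $g=\sum_{i\ge2}\gamma_i$, and now form $\tilde s$ from $s_2,\dots,s_n$ only. By (K2) and (A.6),
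$$|\gamma_i|\le\frac{C}{\delta(|\sigma|+|s_i|)}\quad(i\ge2),\qquad|g|\ge c\delta\max_{i\ge2}|\gamma_i|.$$

Let $\tau=\sigma+1/g$. By (A.6), $\tau=\sigma+t(\sigma-\tilde s)$ with $t=|g|^{-2}\sum_{i\ge2}|\gamma_i|^2$. The convex set $K_E(k)$ contains the disc of radius $\delta|\tilde s|$ about $\tilde s$, and it excludes $\sigma$. So it excludes the disc of radius $\rho=t\delta|\tilde s|$ about $\tau$. If $N>0$, some center is non-radial, and
$$|g|^2\rho\ge c\delta\sum_{i\ge2}|\gamma_i|^2|s_i|\ge c\delta.$$

The binomial theorem gives
$$\int\frac{\gamma_1\,d\nu(s_1)}{(\gamma_1+g)^{N+1}}=g^{-N-1}\sum_{l=0}^N\binom Nlg^{-l}\frac{\hat\nu^{(l)}(\tau)}{l!}.$$
By Cauchy's estimate, its modulus is at most $|g|^{-1}(C/\delta)^N$ times the norm of the piece. Finally, $|\sigma|^{m-1}|g|^{-1}\prod_{i\ge2}|\gamma_i|\le C\delta^{-m}$, and each non-radial $\gamma_i$ is $O(1/\delta)$. Inserting these bounds in (A.1) proves the claim. □

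### Cancelling an error

To a level $k\ge k_0$, assign the stage $\kappa$ with $\theta^2\kappa<k\le\theta\kappa$.

**Lemma A.5.** *For $k\ge k_-$, each $G\in\mathcal A_k$ is, for large $\sigma$, a sum of integrals of (A.2) against measures that depend linearly on $G$. These define:*

*(i) a radial piece of level $k$, with norm at most $C\|G\|$;*

*(ii) if $k\ge k_0$, also a radial piece of level $k_-$ and correctors at stage $\kappa$, with norms at most $e^{C\sqrt k}\|G\|$.*

**Proof.** A radial measure $\nu$ contributes $\frac nm\hat\nu(n\sigma/m)$. For $k<k_0$, represent $\frac mnG(m\sigma/n)$ by Cauchy's integral over $\partial K_E(k+2)$, which is possible by (K3). The contour may pass through the vertex $0$ because the function is bounded.

For $k\ge k_0$, we use Vitushkin's localization. Fix a smooth $\chi$ that equals $1$ on $|s|\le r$ and $0$ on $|s|\ge2r$. Extend $G$ by zero, and put
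$$G_0=\chi G-\frac1{\pi\sigma}*(G\,\bar\partial\chi),\qquad G_1=G-G_0,$$
where $*$ is convolution in the plane. Both functions are bounded by $C\|G\|$, and $\bar\partial G_0=\chi\bar\partial G$. So $G_0$ is analytic outside $K_E(k)\cap\{|s|\le2r\}$. Treating it as above, with the boundary of $K_E(k+2)\cap\{|s|\le4r\}$ as contour, gives (i).

The function $G_1$ is analytic outside $K_E(k)\cap\{|s|\ge r\}$. It is therefore an integral of $(\sigma-\zeta)^{-1}$ over $\zeta\in K_E(\kappa)\cap\{\operatorname{Re}\zeta\ge r_1\}$, with total variation at most $C\|G\|$. Let $L=m+\max m\ell_j$, the maximum being over the stage. Then
$$\frac1{\sigma-\zeta}=\Pi_\zeta(\sigma)+\frac{(L-1)(\zeta-r)^{L-1}}{\zeta^{m-1}}\int_0^1\frac{\sigma^{m-1}(1-t)^{L-2}}{\{\sigma-r-t(\zeta-r)\}^L}\,dt.$$
The second summand equals $(\sigma/\zeta)^{m-1}\{(\zeta-r)/(\sigma-r)\}^{L-1}/(\sigma-\zeta)$. Hence $\Pi_\zeta$ vanishes at infinity, has its only pole at $r$, and is $O(C^L)$ outside a fixed small disc about $r$. It is produced by a radial piece of level $k_-$.

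It remains to produce $\sigma^{m-1}(\sigma-\zeta')^{-L}$ for $\zeta'$ on the segment from $r$ to $\zeta$. Use the first channel that covers $\zeta'$. After taking out the factor $\{\sigma/(\sigma-v)\}^{m-1}$, we have $(\sigma-v)^{m-1}(\sigma-\zeta')^{-L}$. This is a combination of powers $(\sigma-\zeta')^{-l}$ with $N+1\le l\le L$.

Each such power is a multiple of a derivative of $(\sigma-\zeta')^{-N-1}$ in $\zeta'$. Cauchy's formula on a circle of radius $c\kappa^{-\alpha}$ therefore gives the required integral of (A.2) over the channel's disc. The total factor lost is at most $\exp(CL\log\kappa)\le e^{C\sqrt k}$. □

**Proof of Theorem 2.1.** Let $W$ be large. Consider the real Banach space of sequences $G=(G_k)_{k\ge k_-}$ with
$$G_k\in\mathcal A_k,\qquad G_k(\sigma^*)=G_k(\sigma)^*,\qquad\|G\|=\sum_ke^{Wk}\|G_k\|<\infty.$$
Apply Lemma A.5 to each $G_k/2$. Collect the radial pieces by level as $R_k$, and the other measures by channel as $\nu_j$. With $\kappa$ the stage of channel $j$, set
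$$u=u_{0,0}+2\operatorname{Re}\Big[\sum_kR_k+\sum_j\Big(e^{-Wb_\kappa}u_{\ell_j,v_j}+e^{mWb_\kappa}\int u_{-m\ell_j,s}\,d\nu_j(s)\Big)\Big].$$
By (A.2), the principal terms of $J(u,\dots,u)$ add up to $\sum G_k$. Let $-\Phi(G)_k$ be the sum of its paired terms of level $k$. This sum has the required conjugation symmetry.

*A fixed point.* We have $a_\kappa+mb_\kappa=\theta^3\kappa<\theta k$ for every level $k$ assigned to $\kappa$. Hence, for large $W$, each corrector in $u$ has norm at most $e^{-Wa_\kappa}\|G\|$, and $\sum e^{Wk}\|R_k\|\le C\|G\|$.

A paired term of level $k$ satisfies $k\le k_R+k'-(1-\theta)k'/2$. Weight each piece by $e^{W\cdot\text{level}}$. By Lemma A.4, the weighted norm of the term is then at most
$$\exp\{C\sqrt{k'}-W(1-\theta)k'/2\}$$
times the product of the weighted norms of its pieces. The number of pieces up to a given level grows polynomially. So the sum over the pieces counted in $k'$ tends to zero as $W\to\infty$, while the sum over the remaining radial piece is at most $C\|G\|$.

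By multilinearity, both the norm and the Lipschitz constant of $\Phi$ on the unit ball tend to zero. Thus $\Phi$ has a fixed point. For it, the principal and paired terms cancel.

*Positivity.* All centers lie in a bounded sector. So for a large fixed $\sigma_0$,
$$\operatorname{Re}(\sigma_0-s)^{-1}\ge\sigma_0^{-1}+c|s|.$$
At $\sigma_0$, the ratio $|u_{\ell,s}|/u_{0,0}$ is therefore at most $C$ for radial blocks. For the other blocks, $|s|\ge c$, and the ratio is at most $(C|\ell|)^{C|\ell|}\le e^{C\sqrt\kappa}$. Hence the series for $u/u_{0,0}$ converges absolutely and uniformly, and
$$\sup_z|u(\sigma_0,z)/u_{0,0}(\sigma_0,z)-1|\le\varepsilon$$
for large $W$. Convolution preserves this domination for $\sigma\ge\sigma_0$. This justifies the termwise expansion and gives
$$\int u(\sigma,z)^n\,dz=\int u_{0,0}(\sigma,z)^n\,dz\qquad(\sigma\ge\sigma_0).\tag{A.8}$$

*The law of $Q$.* For $t>0$, Gaussian integration gives
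$$\int u(\sigma_0+t,z)^n\,dz=\frac1{n(\pi t)^m}\int e^{-Q/t}\prod_{j=1}^nu(\sigma_0,z_j)\,dz_j,$$
and the same identity holds for $u_{0,0}$. By (A.8), the two integrals on the right agree for all $t$. Letting $t\to\infty$ shows that $u(\sigma_0,\cdot)$ has mass one. By uniqueness of Laplace transforms, $Q$ has the same law under both densities. So $f(z)=\sigma_0u(\sigma_0,\sigma_0^{1/2}z)$ satisfies (2.1).

All frequencies are multiples of $q$. This gives the rotation invariance and $E(z_1)=E(z_1^2)=0$. Then $E(Q)=m$ gives $E|z_1|^2=1$. The only normal density with these moments is $\varphi$. But $f\ne\varphi$, because its angular component of frequency $\ell_1$ is the first carrier, which is nonzero. □

**Proof of Corollary 2.1.** Take $q=4$. Use $\sqrt2(\operatorname{Re}z_j,\operatorname{Im}z_j)$ as the first two coordinates, and add $d-2$ independent standard normal coordinates. □

**Proof of Theorem 3.1.** We follow Ishii et al. (2014). Put $\beta=\sum_{s\ge2}\lambda_s$. The matrix with entries $\sum_{s\ge2}\lambda_sz_{sj}z_{sk}^*$ has mean $\beta I_n$, and its off-diagonal entries have second absolute moment $\sum_{s\ge2}\lambda_s^2$. By (A-i) and (A-ii), it equals $\beta I_n+o_P(\lambda_1)$.

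Let $z_o$ be the centered vector of first scores and $P_n$ the centering projection. The nonzero eigenvalues of $(n-1)S$ are those of a matrix $\lambda_1z_oz_o^*+\beta P_n+o_P(\lambda_1)$. Weyl's inequality gives $(n-1)\tilde\lambda_1/\lambda_1=\|z_o\|^2+o_P(1)$. Now apply Theorem 2.1. □

**Proof of Corollary 3.1.** The matrix $S$ is a function of the inner products of the $p$ centered score vectors. Given $z_o$, apply a unitary map of the range of $P_n$ that sends $z_o$ to $\|z_o\|$ times a fixed unit vector. This preserves those inner products and the joint law of the other centered score vectors. So the law of $S$ depends on the first scores only through the law of $\|z_o\|^2$. By Theorem 2.1, that law is the same as under normality. □
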